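# How Many Labels Does One Log-loss Score Reveal from Fixed-Point Predictions?

Claude

*Autonomous unpublished manuscript*

## Abstract

One exact log-loss score can reveal all the labels of a hidden dataset, but the known attacks need finer predictions as the dataset grows. We ask how many labels one score can reveal when every predicted probability is a multiple of $1/Q$, as in any fixed-point format. For binary labels the answer is $\pi(Q)+\Theta(\pi(\sqrt Q))$, where $\pi$ counts the primes. A polynomial-time attack recovers at least $\pi(Q)-1$ labels for every $Q$, roughly the square of the number previously stated to be optimal. The problem is an analogue, for the fractions $a/(Q-a)$, of Erdős's problem on integers with distinct subset products, and we show that its second-order term is strictly larger than for the integers. For $K\ge3$ classes the answer is $(2+o(1))\pi(Q)/(K-1)^2$. We also determine, up to a constant factor, the number of queries needed to infer any number of binary labels.

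## 1 Introduction

Competitions and auditing tools often evaluate a classifier by reporting its log-loss on private data. For predictions $\mathbf u\in(0,1)^N$ and labels $\sigma\in\{0,1\}^N$, this score is

$$\mathrm{LLoss}(\mathbf u;\sigma)=-\frac1N\ln\prod_{i=1}^N u_i^{\sigma_i}(1-u_i)^{1-\sigma_i}.$$

With $K$ classes, each datapoint receives a probability vector $(u_{i,1},\dots,u_{i,K})$, and the score is $-\frac1N\sum_i\ln u_{i,\sigma_i}$.

Aggarwal, Kasiviswanathan, Xu, Feyisetan and Teissier [1] showed that the predictions $u_i=p_i/(1+p_i)$, with $p_i$ the $i$th prime, make the score an injective function of $\sigma$. A curator who wants to keep reporting scores faithfully could respond by restricting the *submissions*, say to six decimal places. We determine how much protection this gives.

**Definition 1 (Capacity of a grid).** Let $Q\ge3$ be an integer. A *grid query* is one whose probabilities all lie in $\{1/Q,\dots,(Q-1)/Q\}$. The *capacity* $N_K(Q)$ is the largest $N$ for which some grid query gives different scores to all $K^N$ labelings.

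**Table 1.** Results for predictions of resolution $1/Q$ and exact scores. Here $\kappa=N/\pi(Q)$.

| Quantity | Constructions of [1] | This paper | Reference |
|---|---|---|---|
| Binary labels from one query, in polynomial time | $\pi(\sqrt Q/2)$ | at least $\pi(Q)-1$ | Theorem 1 |
| Queries for $N$ binary labels | $O(1+N/\pi(\sqrt Q))$ | $\Theta(1+\kappa/\ln(2+\kappa))$ | Theorem 2 |
| $K$-ary labels from one query, fixed $K\ge3$ | at most $\pi(Q^{1/(K-1)})$ | $(2+o(1))\pi(Q)/(K-1)^2$ | Theorem 3 |
| Binary labels from one query | $\pi(\sqrt Q/2)$ | $\pi(Q)+\Theta(\pi(\sqrt Q))$ | Theorem 4 |

**Overview of Our Results.** Our main theorem says that, for an absolute constant $C$ and all large $Q$,

$$\pi(Q)+1.01\,\pi(\sqrt Q)\ \le\ N_2(Q)\ \le\ \pi(Q)+C\,\pi(\sqrt Q).$$

The primes enter [1] as a convenient encoding, and this theorem shows that they limit every attack. The coarsest grid that exposes $N$ binary labels has $Q\sim N\ln N$. With six decimal places, one exact score reveals $78{,}498$ labels, where the analysis of [1] allows $95$.

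**Overview of Our Techniques.**

- For the efficient attacks, we compute the exact rank of the multiplicative group generated by the odds $a/(Q-a)$.
- For the upper bound, we view labelings as orientations of a graph on the primes above $\sqrt Q$. A nowhere-zero flow and a bound on the number of vertices of a polytope give many orientations that these primes cannot distinguish.
- To exceed the rank, we assemble chains of odds whose products act like $p$, $p^2$ and $p^4$. We cannot prescribe the factorizations of both $a$ and $Q-a$, so we find the links of these chains with sieves and exponential sums.

## 2 Problem Definition and Setting

Write a binary grid query as $u_i=a_i/Q$. Its score carries the same information as the integer

$$Z(\sigma)=Q^Ne^{-N\cdot\mathrm{LLoss}(\mathbf u;\sigma)}=\prod_i a_i^{\sigma_i}(Q-a_i)^{1-\sigma_i}.$$

Let $\nu(b)$ be the vector of exponents of the primes $p\le Q$ in $b$. We call $w(a)=\nu(a)-\nu(Q-a)$, for $0<a<Q$, a *grid vector*. The negative of a grid vector is again one. We have

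$$\nu(Z(\sigma))-\nu(Z(\mathbf 0))=\sum_i\sigma_iw(a_i).\tag{1}$$

A list of vectors is *dissociated* if it satisfies no nontrivial relation with coefficients in $\{-1,0,1\}$. By (1), $N_2(Q)$ is the length of the longest dissociated list of grid vectors.

**Threat Model.** The adversary knows $N$ and $Q$, submits grid queries, and must recover every labeling without error. Scores are exact. Since $Z\le Q^N$, an error of at most $Q^{-N}/(4N)$ would still determine $Z$ by rounding, so $O(N\ln Q)$ bits of each score suffice. Long scores are unavoidable, because a $b$-bit score identifies at most $b$ binary labels. Polynomial time means polynomial in $N$ and $Q$.

**Related Work.** Attacks on a log-loss oracle go back to Whitehill [15], and encodings by primes to [3]. Other losses are treated in [2].

The closest result is Theorem 2 of [1]. It uses numbers of resolution $1/Q$, where $Q=2^{(\phi-1)/2}$, recovers $\pi(\sqrt Q/2)=\Theta(2^{\phi/4}/\phi)$ labels per query, and states that this is optimal. Its proof constrains the resolution of the predictions and not that of the score, as we do. However, the optimality argument covers only predictions of the form $p/(1+p)$. For general predictions of that resolution, we show that the correct order is $2^{\phi/2}/\phi$.

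Erdős [6] proved that the largest subset of $\{1,\dots,Q\}$ with distinct subset products has $\pi(Q)+\Theta(\pi(\sqrt Q))$ elements. His lower bound consists of the primes and their squares. Raghavan [13] sharpened this to $\pi(Q)+\pi(\sqrt Q)+O(Q^{5/12})$. From these papers we borrow the counting of exponent vectors, the graph on the primes, and switching along its cycles. Two things change for fractions. A fraction may involve two primes above $\sqrt Q$, and no prime or prime square is available for free.

In Theorem 1 we turn a reflection symmetry into invariance under dilations. This idea appears in Mangerel's work on the Liouville function [11]. The pigeonhole descent resembles Tate's computation of $K_2(\mathbb Q)$ [12, §11].

**Additional Notation.** Throughout, $x=\sqrt Q$ and $n=\pi(x)$. The unit vector of a prime $p$ is $e_p$. For $0<b<Q$, let $\lambda(b)$ be the prime factor of $b$ exceeding $x$, or $1$ if there is none. We write $f\ll g$ for $f=O(g)$, and $o(\cdot)$ refers to $Q\to\infty$. If at most $s$ nonnegative numbers $T_p$ have sum at most $T$, the AM–GM inequality gives

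$$\prod_p(1+T_p)\le(1+T/s)^s.\tag{2}$$

## 3 Label Inference from Grid Predictions

### 3.1 Single Query Label Inference with Polynomial-time Adversary

Let $r(Q)$ be the dimension of the span of the grid vectors. Call a prime $p$ *exceptional* if $Q=p^em$ with $e\ge1$ and $m<p$. Such a prime is the largest prime factor of $Q$, so there is at most one.

**Theorem 1.** *We have $r(Q)=\pi(Q)-1$ if $Q$ has an exceptional prime, and $r(Q)=\pi(Q)$ otherwise. A polynomial-time adversary recovers $r(Q)$ binary labels from one grid query.*

*Proof.* A linear functional on exponent vectors is a completely additive function $f$. It annihilates all grid vectors exactly when $f(a)=f(Q-a)$ for $0<a<Q$. Call such an $f$ *$Q$-symmetric*. Cancelling a common factor shows that $f$ is then $d$-symmetric for each divisor $d$ of $Q$. We prove the following by induction on $Q\ge2$:

$(*)$ A $Q$-symmetric $f$ vanishes at every prime $p<Q$ that does not divide $Q$.

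*Suppose $Q$ is prime.* Let $F$ be the function on nonzero residues modulo $Q$ that agrees with $f$ on $1,\dots,Q-1$. Then $F(-y)=F(y)$. We show by induction on $k<Q$ that $f(k)=0$ and $F(ky)=F(y)$ for all $y$. The case $k=1$ is trivial.

For $k\ge2$, Dirichlet's approximation theorem gives $1\le j<k$ and $1\le b\le Q/k$ with $jy\equiv\pm b\pmod Q$. Since $Q$ is prime, $kb<Q$. Using the hypothesis for $j$ twice,

$$F(ky)=F(jky)=f(kb)=f(k)+F(jy)=f(k)+F(y).$$

Summing over $y$ gives $f(k)=0$, which completes the step.

*Suppose $Q$ is composite.* Let $s$ be its least prime factor and let $d=Q/s\ge s$. For $p<d$, apply $(*)$ to $d$. For $p>d$ we use induction on $p$. Write $Q=kp+b$ with $0<b<p$. Then $1\le k<s<p$, so $k$ is coprime to $Q$, and hence so is $b$. Therefore $f(p)=f(b)-f(k)=0$. This proves $(*)$.

Now let $Q=p^em$ with $e\ge1$ and $p\nmid m$. If $m>p$, then $(*)$ for $m$ gives $f(p)=0$. If $m<p$, then $p$ has the same exponent in $a$ and $Q-a$ for every $a$. This is clear when $p^e\nmid a$. Otherwise $a/p^e$ and $m-a/p^e$ are both less than $p$. Thus the annihilator of the grid vectors has dimension one if there is an exceptional prime, and zero otherwise.

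For the attack, choose a basis $w(a_1),\dots,w(a_{r(Q)})$ by Gaussian elimination and submit $u_i=a_i/Q$. Factor $Z$ by trial division by the primes up to $Q$, and solve (1) for $\sigma$. ∎

For $Q=2^b$ there is an explicit basis. Predict $p/2^{\lceil\log_2p\rceil}$ for each odd prime $p<Q$. The odds have numerator $p$ and a smaller denominator, so the system (1) is triangular.

The capacity can exceed the rank. For example, $r(10)=3$, and the predictions $0.1,0.2,0.3,0.4$ have odds $\frac19,\frac14,\frac37,\frac23$. Every relation among them is a power of $\frac19=\frac14\cdot(\frac23)^2$, so this query reveals four labels.

### 3.2 Label Inference with Multiple Queries

**Theorem 2.** *Let $Q\ge3$, $N\ge1$ and $\kappa=N/\pi(Q)$. The least number of grid queries that determine $N$ binary labels is $\Theta(1+\kappa/\ln(2+\kappa))$, with or without adaptivity. The implied constants are absolute.*

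*Proof.* We use the coin-weighing theorem [10]: there are $O(k/\ln(2+k))$ subsets of $\{1,\dots,k\}$ whose coordinate sums determine any vector in $\{0,1\}^k$.

Split the data into $r=r(Q)$ groups of at most $k=\lceil N/r\rceil\le1+2\kappa$ points. Assign a basis vector $w(a_j)$ to group $j$. Given a set $S$ of positions, predict $a_j/Q$ at those positions of group $j$, and $1-a_j/Q$ at the others. By (1), the score reveals $\sum_{i\in S}\sigma_i-\sum_{i\notin S}\sigma_i$ separately for every group. Querying the full set and the coin-weighing sets therefore determines $\sigma$.

For the lower bound, fix a query and put $T_p=\sum_i|w(a_i)_p|$. The query has at most $\prod_p(1+T_p)$ possible answers. We have $\sum_{p>x}T_p\le2N$, and $T_p\le N\log_2Q$ for every $p$. By (2), the logarithm of the number of answers is at most

$$\pi(Q)\ln(1+2\kappa)+x\ln(1+N\log_2Q)\ll\pi(Q)\ln(2+\kappa).$$

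A decision tree with $2^N$ leaves therefore has depth $\gg\kappa/\ln(2+\kappa)$. ∎

### 3.3 Extension to the Multiclass Case

A datapoint with $K$ classes needs about $K-1$ primes, which suggests a capacity of $\pi(Q)/(K-1)$. For $K\ge4$ this is too large. The probabilities of each datapoint sum to one, so there is no room for the largest primes.

**Theorem 3.** *For fixed $K\ge3$,*

$$N_K(Q)=\Big(\frac{2}{(K-1)^2}+o(1)\Big)\pi(Q).$$

The proof is in Appendix A.

## 4 Optimality of Single-Query Inference

**Theorem 4.** *There is an absolute constant $C$ such that, for all sufficiently large $Q$,*

$$\pi(Q)+1.01\,n\le N_2(Q)\le\pi(Q)+Cn.$$

### 4.1 An Upper Bound for Every Adversary

Our graphs may have loops and parallel edges. An *orientation* selects one of the two ends of each edge, and the *in-degree* of a vertex is the number of selected ends at it. The *cyclomatic number* is $|E|-|V|+(\text{number of components})$. We use two published results.

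- **Seymour [14].** Every bridgeless graph has an orientation that carries a circulation with all values in $\{1,\dots,5\}$.
- **Barvinok [4, Theorem 1.1].** For $\alpha,\beta\ge1$ there is $\gamma>0$ with the following property. Suppose a polytope in $\mathbb R^t$ lies in the ball $\|y\|\le\beta\sqrt t$ and contains $\{y:|\langle y,v_i\rangle|\le1\text{ for }i\le m\}$, where $m\le\alpha t$ and $\|v_i\|\le1$. Then it has at least $e^{\gamma t}$ vertices.

The next proof follows the pattern of Barvinok's application to factors of regular graphs.

**Lemma 1.** *For an absolute $\gamma>0$, every bridgeless graph with cyclomatic number $t$ has at least $e^{\gamma t}$ orientations with the same in-degrees.*

*Proof.* Assume $t\ge1$. Discard isolated vertices. Suppress vertices of degree two until each component is a single loop or has minimum degree at least three. The new graph is bridgeless, has the same $t$, and has $m\le3t$ edges. It suffices to treat this graph, since each suppressed path can be oriented consistently.

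Take Seymour's orientation and circulation $\varphi$. The circulations form a space of dimension $t$. Those with values in $[0,1]$ form a polytope whose vertices are $0/1$ vectors, by total unimodularity. Its image under $z\mapsto6z-\varphi$ contains every circulation with values in $[-1,1]$, and lies in the ball of radius $5\sqrt m\le9\sqrt t$.

Apply Barvinok's theorem, with $v_i$ the projections of the coordinate vectors onto the space of circulations. It gives at least $e^{\gamma t}$ circulations with values in $\{0,1\}$. Reversing the support of any of them preserves all in-degrees. ∎

*Proof of the upper bound in Theorem 4.* Let $w(a_1),\dots,w(a_N)$ be dissociated, so that $N<Q$. Form a graph whose vertices are $1$ and the primes in $(x,Q]$. Edge $i$ has ends labeled $a_i$ and $Q-a_i$, attached to $\lambda(a_i)$ and $\lambda(Q-a_i)$.

A labeling $\sigma$ is an orientation of this graph, and $Z(\sigma)$ is the product of the selected ends. The exponent in $Z(\sigma)$ of a prime above $x$ is its in-degree. The cyclomatic number satisfies $t\ge N-\pi(Q)$, so it suffices to show $t\ll n$.

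Delete the bridges and then the isolated vertices. This leaves a bridgeless graph $G$ with the same $t$. Its degrees are at least two, and $\sum_v(\deg v-2)\le2t$. Hence

$$\text{any set $U$ of vertices carries at most $2|U|+2t$ ends of $G$.}\tag{3}$$

Let $T_p$ be the total exponent of $p$ over all ends of $G$. Lemma 1 gives at least $e^{\gamma t}$ labelings that agree outside $G$ and have the same exponents at all primes above $x$. The remaining primes must distinguish them, so

$$\gamma t\le\sum_{p\le x}\ln(1+T_p).\tag{4}$$

Since $T_p\le2Q\log_2Q$, the primes $p\le Q^{1/3}$ contribute $O(Q^{1/3})$.

For $j\ge0$, let $\mathcal P_j$ be the set of primes in $(2^{-j-1}x,2^{-j}x]$ that exceed $Q^{1/3}$. Then $|\mathcal P_j|\ll2^{-j}n$. An end $b$ has at most two prime factors in $\mathcal P_j$, counted with multiplicity. If it has any, then $\lambda(b)\le2^{j+1}x$. So (3) gives $\sum_{p\in\mathcal P_j}T_p\ll2^jn+t$, and (2) gives

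$$\sum_{p\in\mathcal P_j}\ln(1+T_p)\ll2^{-j}n\,\big(j+\ln(2+t/n)\big).$$

Summing over $j$ in (4) yields $t/n\ll\ln(2+t/n)$. Hence $t\ll n$. ∎

### 4.2 An Attack that Exceeds the Rank

Fix $\delta=1/1000$ and put $X=x/\delta$. Call a prime *small* if it is at most $\delta x$, *middle* if it lies in $(\delta x,X]$, and *large* if it exceeds $X$. If $b<Q$ has a large prime factor $P$, then $b/P<\delta x$, so its other prime factors are small. Only $O(1)$ middle or large primes divide $Q$.

A *pair* $(p,q)$ consists of middle primes not dividing $Q$, with $p<x<q$ and $pq<Q$. It is *smooth* if $Q-pq$ has only small prime factors. It belongs to the *class* of a large prime $P$ if $P\mid Q-pq$. Ignoring the coordinates of small primes, $w(pq)$ equals $e_p+e_q$ in the first case and $e_p+e_q-e_P$ in the second.

Let $A$ and $B$ be the sets of primes not dividing $Q$ in $(\delta x,x/3]$ and $(2x,3x)$, respectively. Every element of $A\times B$ is a pair. Also $|A|\sim(\frac13-\delta)n$ and $|B|\sim n$. The next two lemmas are proved in Appendix B.

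**Lemma 2 (Pairs).** *For large $Q$ the following hold.*

*(a) Every class has $o(n)$ pairs, uniformly in $P$, and no two of its pairs share a prime.*

*(b) All but $o(n^2)$ pairs are smooth or belong to the class of some $P\le Q/\ln^7x$.*

*(c) At most $0.51|A||B|$ pairs in $A\times B$ are smooth.*

**Lemma 3 (Wires).** *There is a set $E$ of $o(n)$ middle primes with the following property. Let $s,s'$ be middle primes outside $E$, and let $F$ be any set of at most $8n$ primes. Then there are distinct large primes $P,P'\notin F$ and three grid vectors that, ignoring small primes, equal*

$$e_s-e_P,\qquad e_P-e_{P'},\qquad e_{P'}-e_{s'}.$$

We denote such a triple by $W(s,s')$ and call it a *wire*.

*Proof of the lower bound in Theorem 4.* We construct a dissociated list whose length exceeds its rank by at least $(1.016-o(1))n$.

**Step 1: discarding a few coordinates.** Call the class of $P$ *rich* if $P\le Q/\ln^7x$ and the class has at least $\ln^4x$ pairs. Put each middle prime into a set $D$ independently with probability $1/\ln x$. By Lemma 2(a), a given rich class has no pair inside $D$ with probability at most $\exp(-\ln^2x)$. There are at most $Q$ classes. So we can fix $D$ with $|D|=o(n)$ such that every rich class has a pair inside $D$. Add to $D$ one middle prime $d\notin E$.

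Write $v\approx v'$ if the two vectors agree outside $D$ and the small primes. If $(p,q)$ lies inside $D$ and in the class of $P$, then $-w(pq)\approx e_P$. Each rich class thus provides a grid vector $y_P\approx e_P$.

Call a pair *usable* if its primes avoid $D\cup E$ and it is smooth or in a rich class. The classes with $P\le Q/\ln^7x$ that are not rich contain at most $Q/\ln^3x=o(n^2)$ pairs in total. By Lemma 2(b), all but $o(n^2)$ pairs are usable.

**Step 2: configurations.** A *configuration* consists of a prime $p$, called its *center*, and usable pairs $(p,q_i),(p_i',q_i')\in A\times B$ for $i=1,2,3$. We require that:

- both pairs with index $i$ lie in the class of a prime $P_i$;
- the nine primes $q_i,q_i',P_i$ are distinct;
- $p_i'\ne p$ for each $i$.

We choose $k=\lfloor n/50\rfloor$ configurations greedily, so that no two share any prime. By Lemma 2(c), at least $0.16n^2$ pairs of $A\times B$ are usable and not smooth. Delete those that contain a prime already chosen or lie in a class already chosen. By Lemma 2(a), each earlier configuration deletes at most $4|B|+6|A|+o(n)\le(6+o(1))n$ pairs. So at least $0.03n^2$ pairs survive.

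Now delete the classes with fewer than six survivors, which costs at most $5Q/\ln^7x=o(n^2)$ pairs. Some $p$ still lies in three surviving pairs $(p,q_i)$. Their classes are distinct by Lemma 2(a). From each of these classes in turn, choose a survivor $(p_i',q_i')$ whose second entry differs from the at most five second entries already chosen. Then $p_i'\neq p$, again by Lemma 2(a). This gives the next configuration.

**Step 3: a matching.** For $2\le j\le999$ put

$$I_j=\big((j-1)\delta x,\ j\delta x\big],\qquad I_j'=\big(2x-(j+1)\delta x,\ 2x-j\delta x\big].$$

Each of these intervals contains $(\delta+o(1))n$ primes. If $p\in I_j$ and $q\in I_j'$, then $p<x<q$ and $p+q\le2x$, so $pq<Q$.

Take a maximal family of disjoint usable pairs from $\bigcup_jI_j\times I_j'$, subject to the rule that its non-smooth pairs lie in distinct classes not used in Step 2. Suppose it left $\varepsilon n$ primes of some $I_j$ unmatched, for a fixed $\varepsilon>0$. It would also leave at least $(\varepsilon-o(1))n$ primes of $I_j'$ unmatched. These primes form $\gg n^2$ pairs. Only $o(n^2)$ of them are unusable or lie in the $O(n)$ classes already used, which contradicts maximality. Hence the set $M$ of first entries of the family has size $(0.998-o(1))n$.

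**Step 4: chains.** For each matched pair $(p,q)$, form two lists of grid vectors:

$$\mathcal C_1(p):\ W(p,d);\qquad\qquad\mathcal C_2(p):\ W(p,q),\ w(pq),\ y_P.$$

Here $P$ is the prime of the class of $(p,q)$, and $y_P$ is omitted if the pair is smooth. For each configuration with center $p$, form

$$\begin{aligned}\mathcal C_4(p):\quad&W(p,q_1),\ w(pq_1),\ -w(p_1'q_1'),\\&W(q_1',q_2),\ w(pq_2),\ -w(p_2'q_2'),\\&W(q_2',q_3),\ w(pq_3),\ -w(p_3'q_3'),\ W(q_3',d).\end{aligned}$$

We call these lists *chains*. They require at most $3n$ wires, and Steps 2 and 3 used at most $2n$ large primes. So Lemma 3 lets us give every wire two large primes used nowhere else. The sums of the chains telescope:

$$\textstyle\sum\mathcal C_1(p)\approx e_p,\qquad\sum\mathcal C_2(p)\approx2e_p,\qquad\sum\mathcal C_4(p)\approx4e_p-e_{p_1'}-e_{p_2'}-e_{p_3'}.$$

Call a prime *private* if it exceeds $x$, lies outside $D$, and occurs in a chain. The second entries in Step 2 exceed $2x$, and those in Step 3 do not. Consequently each private prime occurs in exactly two vectors. These are consecutive in one chain, and the two coefficients are $-1$ and $+1$. Conversely, any two consecutive vectors of a chain share exactly one private prime.

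**Step 5: dissociation and counting.** Consider a relation among all these vectors with coefficients in $\{-1,0,1\}$. The private coordinates force the coefficient to be a constant $\varepsilon_j(p)$ on each chain $\mathcal C_j(p)$. Set $\varepsilon_j(p)=0$ for chains that do not exist.

No center equals any $p_i'$. So the coordinate of a center $p$ gives $\varepsilon_1(p)+2\varepsilon_2(p)+4\varepsilon_4(p)=0$, which forces $\varepsilon_4(p)=0$. The coordinate of any $p\in M$ then gives $\varepsilon_1(p)+2\varepsilon_2(p)=0$, so both coefficients vanish. The list is therefore dissociated.

Let $R$ be the number of private primes. The list has length $R+2|M|+k$. It is supported on the private primes, the primes up to $x$, and $D$, so its rank is at most $R+n+|D|$. Its length exceeds its rank by at least

$$2|M|+k-n-|D|=(1.016-o(1))n.$$

Finally, append grid vectors that increase the rank, until the rank is $r(Q)$. This creates no new relation. By Theorem 1, the final length is at least $\pi(Q)-1+(1.016-o(1))n$. ∎

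## 5 Conclusion

Restricting predictions to multiples of $1/Q$ limits a single exact score to about $Q/\ln Q$ binary labels, and an efficient attack reaches this limit. A fixed number of extra classes changes only the constant. For large $Q$, the fractions $a/(Q-a)$ contain a larger set with distinct subset products than the integers up to $Q$ do.

We have not determined whether $(N_2(Q)-\pi(Q))/\pi(\sqrt Q)$ converges, and the constant $1.01$ is not optimized. Our impossibility results also hold when scores are rounded or noised. Our attacks need the accuracy stated in Section 2.

## Appendix A: Missing Details from Section 3

We prove Theorem 3. Put $h=K-1\ge2$. A grid query consists of rows $(a_{i,1},\dots,a_{i,K})$ of positive integers with sum $Q$. Its score is equivalent to $Z=\prod_ia_{i,\sigma_i}$.

### A.1 The Attack

Fix an odd number $m=2s+1$. There are $h$ permutations of $\{-s,\dots,s\}$ that sum to zero at every point. For even $h$, use pairs $j\mapsto\pm j$. For odd $h$, use such pairs together with one triple $j,\ \tau(j),\ -j-\tau(j)$, where $\tau(j)=j+s$ for $j\le0$ and $\tau(j)=j-s-1$ for $j>0$. Shifting gives permutations $\rho_1,\dots,\rho_h$ of $\{1,\dots,m\}$ with constant sum $h(m+1)/2$.

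Let $\eta=2Q/(h(m+1))$. Split the primes of each interval $((j-1)\eta,j\eta)$, for $1\le j\le m$, into $h$ nearly equal parts. At least $m-h^2$ indices $t$ satisfy $\rho_c(t)>h$ for all $c$. For each such $t$, form $(1+o(1))\eta/(h\ln Q)$ rows as follows. Entry $c\le h$ is an unused prime from part $c$ of interval $\rho_c(t)$. The last entry completes the sum to $Q$.

The $h$ primes of a row have sum in $(Q-h\eta,Q)$. So the last entry is positive and less than $h\eta$, while every chosen prime exceeds $h\eta$. Each chosen prime therefore divides exactly one entry of the query, and testing which of them divide $Z$ recovers all labels. The number of rows is at least

$$\Big(\frac{m-h^2}{m+1}\cdot\frac2{h^2}-o(1)\Big)\frac Q{\ln Q}.$$

Letting $m\to\infty$ proves the lower bound.

### A.2 Optimality

Take an injective query with $N=N_K(Q)$ rows. Its rows are distinct, so $N\le Q^K$. Form a bipartite graph that joins row $i$, by $K$ edges, to the vertices $\lambda(a_{i,1}),\dots,\lambda(a_{i,K})$.

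Consider a cycle, possibly of length two. Its two alternating edge sets give two labelings of its rows with the same exponents at all primes above $x$. So $t$ cycles on disjoint sets of rows force $2^t\le(1+N\log_2Q)^n$, which gives $t\ll x$.

Repeatedly delete the rows of a cycle of length at most $Q^{1/4}$, until no such cycle is left. There remain $N'=N-O(Q^{3/4})$ rows, adjacent to $V$ vertices, say. A graph with $v\ge2$ vertices and at least $(1+c)v$ edges has a cycle of length $O((1+1/c)\ln v)$ [13, Lemma 4.1]. Hence $KN'\le(1+o(1))(N'+V)$, that is, $V\ge(h-o(1))N'$. By A.1, it follows that $\ln V\sim\ln Q$.

At least $V-1$ of these vertices are distinct primes, and they divide distinct entries. The entries sum to $N'Q$. Comparing with the sum of the first $V-1$ primes gives

$$N'Q\ge(\tfrac12-o(1))V^2\ln V\ge(\tfrac12-o(1))h^2N'^2\ln Q.$$

Thus $N\le(2/h^2+o(1))Q/\ln Q$. ∎

## Appendix B: Missing Details from Section 4

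Besides the prime number theorem and Mertens' estimates, we use five standard results. Write $\mathrm e(y)=\exp(2\pi iy)$, and let a bar denote a modular inverse.

**Upper-bound sieve** [7, Theorem 4.1]. Let $\mathcal R$ be a set of odd primes below $z$. Suppose that, for each squarefree $k$ composed of primes in $\mathcal R$, exactly $g(k)Y+\rho_k$ terms of a finite integer sequence are divisible by $k$. Here $g$ is multiplicative, with $0\le g(\ell)\le2/\ell$ at primes. Then the number of terms with no prime factor in $\mathcal R$ is

$$\ll Y\prod_{\ell\in\mathcal R}(1-g(\ell))+\sum_{k<z^2}3^{\omega(k)}|\rho_k|.$$

The sum is over such $k$, and $\omega$ counts prime factors. We always take $z=x^{0.01}$.

**Weil's bound** [8, Chapter 11]. For a prime $s\nmid ab$, we have $\big|\sum_{y=1}^{s-1}\mathrm e((ay+b\bar y)/s)\big|\le2\sqrt s$.

**Large sieve** [8, Chapter 7]. For a set $U$ of integers in $[1,T]$,

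$$\sum_{s\le S}\ \sum_{\chi\bmod s\text{ primitive}}\Big|\sum_{u\in U}\chi(u)\Big|^2\le(S^2+T)|U|.$$

**Kloosterman fractions** [5]. For a positive integer $a$, and coefficients supported on $[U/2,U]$ and $[V/2,V]$,

$$\sum_{(u,v)=1}\alpha_u\beta_v\,\mathrm e(a\bar u/v)\ll_\varepsilon\|\alpha\|_2\|\beta\|_2\,(a+UV)^{3/8}(U+V)^{11/48+\varepsilon}.$$

**Erdős–Turán inequality** [9, Chapter 2]. For $y_1,\dots,y_T\in[0,1)$ and $h_0\ge1$, the number of $y_i$ in $[0,\theta)$ is

$$\theta T+O\Big(\frac T{h_0}+\sum_{h\le h_0}\frac1h\Big|\sum_i\mathrm e(hy_i)\Big|\Big).$$

### B.1 Proof of Lemma 2

We first show that, uniformly for primes $s\le x^{1.1}$,

$$\#\{\text{pairs }(p,q):\ s\mid Q-pq\}\ll n^2/s.\tag{5}$$

If $s\mid Q$ there are no such pairs, so assume $s\nmid Q$. Put $Y=(s-1)X^2/s^2$. For $d_1,d_2$ coprime to $s$, consider the positive integers $u,v\le X$ with $d_1\mid u$, $d_2\mid v$ and $uv\equiv Q\pmod s$. With $c\equiv Q\,\overline{d_1d_2}$, the number of such $(u,v)$ is

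$$\frac1{s^2}\sum_{a,b\bmod s}\ \sum_{y=1}^{s-1}\mathrm e\Big(\frac{ay+bc\bar y}s\Big)\sum_{u'\le X/d_1}\mathrm e\Big(\frac{-au'}s\Big)\sum_{v'\le X/d_2}\mathrm e\Big(\frac{-bv'}s\Big).$$

The term $a=b=0$ is $Y/(d_1d_2)+O(X/s)$. For each geometric sum, the absolute values at the nonzero frequencies add up to $O(s\ln s)$. When exactly one of $a,b$ is zero, the sum over $y$ is $-1$, so these terms contribute $O(X\ln s/s)$. By Weil's bound, the other terms contribute $O(\sqrt s\ln^2s)$. The total error is $O(Yx^{-0.3})$.

Now let $k$ be squarefree and coprime to $2s$. By inclusion–exclusion, the number of $u,v\le X$ with $uv\equiv Q\pmod s$ and $k\mid uv$ is

$$g(k)Y+O(3^{\omega(k)}Yx^{-0.3}),\qquad g(\ell)=2/\ell-1/\ell^2.$$

Sieving the products $uv$ by the odd primes below $z$, other than $s$, leaves $O(Y/\ln^2x)$ terms. This proves (5).

**(a)** The class of a large prime $P\le x^{1.1}$ has $O(n^2/x)=o(n)$ pairs, by (5). Distinct pairs give distinct values of $Q-pq$, so the class of $P>x^{1.1}$ has at most $Q/P\le x^{0.9}$ pairs. Since $p,q<P$, the congruence $pq\equiv Q\pmod P$ determines either prime from the other.

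**(b)** By (5), the number of pairs for which $Q-pq$ has a middle prime factor is $\ll n^2\sum_{s\text{ middle}}1/s\ll n^2/\ln x$.

It remains to count the pairs with $pq+mP=Q$, where $P$ is a large prime and $m<\ln^7x$. Fix $p$ and $m$, which are coprime. The integer solutions with $0<q\le X$ are $q=q_0+mt$ and $P=P_0-pt$, for $X/m+O(1)$ consecutive values of $t$. An odd prime $\ell\nmid pmQ$ divides $qP$ for exactly two residues $t\bmod\ell$. They are different because $\ell\nmid Q$.

Apply the sieve with these primes, $g(\ell)=2/\ell$ and $|\rho_k|\ll2^{\omega(k)}$. Since $\prod_{\ell\mid pmQ}(1-1/\ell)^{-1}\ll\ln\ln x$, it leaves $O\big(x(\ln\ln x)^2/(m\ln^2x)\big)$ values of $t$. The sum over $p$ and $m$ is $O\big(nx(\ln\ln x)^3/\ln^2x\big)=o(n^2)$.

**(c)** We use Chebyshev's device of summing logarithms of prime factors. Let $R(s)$ count the pairs in $A\times B$ with $s\mid Q-pq$, and put $\Lambda=\ln^3x$. By (5), the small primes outside $(\Lambda,x/\Lambda]$ contribute $O(n^2\ln\ln x)$ to $\sum_sR(s)\ln s$.

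For a prime $s$ in that interval, $R(s)=0$ if $s\mid Q$. Otherwise

$$\Big|R(s)-\frac{|A||B|}{s-1}\Big|\le\frac1{s-1}\sum_{\chi\ne\chi_0}\Big|\sum_{p\in A}\chi(p)\Big|\,\Big|\sum_{q\in B}\chi(q)\Big|.$$

By Cauchy–Schwarz and the large sieve, these errors sum over a dyadic range $S<s\le2S$ to $O((S+x/S)n)=O(nx/\Lambda)$. Weighting by $\ln s$ and summing over $O(\ln x)$ ranges gives $O(n^2)$. Hence

$$\sum_{s\text{ small}}R(s)\ln s\le(\tfrac12+o(1))|A||B|\ln Q.\tag{6}$$

Suppose the product of the distinct prime factors of $b\le Q$ is less than $Q^{0.99}$. Then $b\le Q^{0.995}$, or $b$ has a square divisor exceeding $Q^{0.995-0.99}$. There are $O(Q^{0.9975})=o(n^2)$ such $b$. So every smooth pair in $A\times B$, with $o(n^2)$ exceptions, contributes at least $0.99\ln Q$ to the left side of (6). Since $0.5/0.99<0.51$, part (c) follows. ∎

### B.2 Proof of Lemma 3

Put $J=44/\delta$ and $L=2^J/\delta$. Both are absolute constants. Let $H$ be the set of primes in $(X,Lx]$ that do not divide $Q$. For a prime $s\in(\delta x,Lx]$ and $P\in H\setminus\{s\}$, define $m(s,P)\in\{1,\dots,P-1\}$ by

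$$s\cdot m(s,P)\equiv Q\pmod P.$$

Say that $s$ *links to* $P$ if $m=m(s,P)$ satisfies $m\le\delta x$ and $sm<Q$. In that case $w(sm)$ equals $e_s-e_P$, ignoring small primes.

Let $\mathcal U$ be a set of primes in $(\delta x,Lx]$, and let $\mathcal V\subseteq H$ be disjoint from it. For fixed $h\ge1$, the bound on Kloosterman fractions, applied to $O(1)$ dyadic boxes, gives

$$\sum_{s\in\mathcal U}\sum_{P\in\mathcal V}\mathrm e(hQ\bar s/P)\ll nx^{47/48+\varepsilon}=o(n^2).$$

By the Erdős–Turán inequality, for each fixed $\theta\in(0,1)$ and uniformly in $\mathcal U$ and $\mathcal V$,

$$\#\{(s,P)\in\mathcal U\times\mathcal V:\ m(s,P)<\theta P\}=\theta|\mathcal U||\mathcal V|+o(n^2).\tag{7}$$

For $1\le j\le J$, let $H_j=H\cap(2^{j-1}X,2^jX]$ and $\theta_j=\delta^22^{-j}$. Then $\theta_j|H_j|\sim\delta n/2$. Suppose $s$ is middle, $P\in H_j$ and $m(s,P)<\theta_jP$. Then $m(s,P)<\delta x$ and $s\cdot m(s,P)<Q$, so $s$ links to $P$.

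Let $E_j$ be the set of middle primes that link to fewer than $\delta n/4$ primes of $H_j$. Applying (7) to $E_j\times H_j$ shows that $|E_j|=o(n)$. Put $E=\bigcup_jE_j$. Every middle prime outside $E$ links to at least $J\delta n/4=11n$ primes of $H$.

Given $s,s'$ and $F$, we can therefore choose disjoint sets $\mathcal U,\mathcal V\subseteq H\setminus F$ of size $n$, such that $s$ links to all of $\mathcal U$ and $s'$ links to all of $\mathcal V$. By (7) with $\theta=L^{-2}$, some $P\in\mathcal U$ and $P'\in\mathcal V$ satisfy $m(P,P')<P'/L^2\le x/L$. Since $x/L\le\delta x$ and $P\le Lx$, the prime $P$ links to $P'$.

The links from $s$ to $P$ and from $P$ to $P'$, together with the negative of the link from $s'$ to $P'$, form the wire. ∎
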